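# The number of pricing calls in column generation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider column generation for covering problems with unit costs and nonnegative columns of $\ell_1$-norm at most $R$. The $m$ prices are confined to a known convex subset of the unit cube containing the origin. We show that the number of pricing calls needed for relative accuracy $\varepsilon$ is governed by the largest dimension of a box, with given relative side length, contained in a coordinate projection of that set. The upper and lower bounds use this dimension at slightly different scales, and otherwise differ by a factor $\varepsilon^{-1}\operatorname{polylog}(mR/\varepsilon)$. The upper bound is deterministic and lets the oracle return any column beating a target. The lower bound allows randomization and exact pricing. If only the last answer of the oracle can be trusted, the square of the dimension suffices, up to similar factors. This square is sometimes necessary for deterministic methods that price within the given set. We count oracle calls only; our methods are not claimed to be computationally efficient.

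**Keywords** Nondifferentiable optimization · Column generation · Inexact oracles · Oracle complexity · Dual cuts · Non-redundancy

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q17

## 1 Introduction

Our subject is the problem

$$z^*:=\max\ ud,\qquad u\in C,\qquad \sigma(u):=\max_{a\in\mathcal A}ua\leqslant 1. \tag{1.1}$$

Prices $u$ are row vectors. The compact convex set $C\subset[0,1]^m$ contains $0$ and is known. So is the demand $d\in\mathbb R^m_+$, and we assume $\max_C ud>0$. The finite nonempty set $\mathcal A$ is unknown. We only know that its elements are *admissible columns*: $a\geqslant0$ and $|a|_1\leqslant R$, for a given $R\geqslant2$.

This is the positively homogeneous case studied by Kiwiel and Lemaréchal [14], with nonnegative data. Their bundle method uses $0$ as a Slater point and accepts an oracle returning arbitrary columns. They prove convergence, and observe that errors at null steps do not affect the quality of the final answer [14, Remark 2.2]. They give no bound on the number of calls. We ask how many calls are needed for a given $C$, and how this number depends on which answers are reliable.

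An *exact oracle* returns a maximizer of $ua$ over $\mathcal A$, for any $u\in\mathbb R^m$. A *target oracle* receives $u\in C$ and $\gamma\geqslant0$, and returns

- either a *cut*: an arbitrary $a\in\mathcal A$ with $ua>\gamma$;
- or a *confirmation* that $\sigma(u)\leqslant\gamma$.

Cuts correspond to null steps and may come from any heuristic. Confirmations correspond to descent steps and are the only answers that require accuracy; see [6] for oracles of this kind.

For a bundle $\mathcal B$ of returned columns, let $z(\mathcal B)\geqslant z^*$ be the value of (1.1) with $\mathcal B$ in place of $\mathcal A$. An *$\varepsilon$-solution* is a point $\hat u$ feasible in (1.1), together with a bundle satisfying $z(\mathcal B)\leqslant(1+\varepsilon)\hat ud$. Section 3.1 explains how it yields a primal solution.

**Definition 1.1** For $\theta,\tau\in\,]0,1]$, the *relative dimension* $D(\theta,\tau)$ of $C$ is the largest size of a set $I\subset\{1,\dots,m\}$ such that the projection of $C$ onto $\mathbb R^I$ contains a box

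$$\prod_{i\in I}[t_i,(1+\theta)t_i]\qquad\text{with all }t_i\geqslant\tau .$$

Throughout, $0<\varepsilon\leqslant1/16$, and $c$ denotes absolute constants. We set

$$\delta:=\frac{\varepsilon}{20},\qquad \rho:=\frac\delta R,\qquad \Lambda:=\log\frac{mR}{\varepsilon},\qquad D:=D(\delta,\rho).$$

**Theorem 1.2** *The following hold for every $C$ as above.*

1. *For every $d$, a deterministic method finds an $\varepsilon$-solution with at most $c(D+1)\Lambda^7/\varepsilon$ calls to any target oracle.*
2. *For some $d$, every randomized method that finds a feasible $\hat u$ with $(1+\varepsilon)\hat ud\geqslant z^*$, with probability at least $1/2$, needs in the worst case at least*
$$\frac{\frac25D(16\varepsilon,1/R)-1}{\log_2 2m}$$
*calls to an exact oracle.*

Thus $m$ and the width $R$ enter only through logarithms and the cutoff $\tau$. For example, if $C$ lies in the cone generated by the cuts of a hypergraph with $n$ vertices and $m$ hyperedges, then $cn\Lambda^9/\varepsilon^3$ calls suffice (Sect. 7).

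The method of Theorem 1.2 uses confirmations at intermediate targets. The next result determines the worst-case cost of doing without them.

**Theorem 1.3**

1. *For every $C$ and $d$, a deterministic method finds an $\varepsilon$-solution with at most $c(D+1)^2\Lambda^9/\varepsilon^2$ calls to a target oracle, of which only the last is a confirmation.*
2. *Let $n\geqslant4$ be a power of $2$ and $m=2n^2+1$. There are a $0/1$ polytope $C\ni0$ in $\mathbb R^m$ and a demand $d$ with the following properties. First, for all $\theta,\tau$,*
$$D(\theta,\tau)\leqslant c\,\theta^{-2}\sqrt m\,\log^3m\,\log(2/\tau).$$
*Second, let $r\geqslant0$ be an integer and $R=4n^{r+1}$. Every deterministic method that uses a target oracle, never receives more than $r$ confirmations, and finds a feasible $\hat u$ with $\hat ud\geqslant z^*/2$, needs at least $m/4$ calls in the worst case.*

On this polytope, for fixed $r$ and $\varepsilon$, limiting the confirmations to $r$ raises the number of calls from $\sqrt m\operatorname{polylog}m$ to at least $m/4$. Remark 6.3 transfers Theorem 1.3 to oracles of unknown accuracy.

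Section 2 outlines the arguments and their sources. Section 3 gives the primal meaning of (1.1) and a way to bound $D$. The method is stated in Sect. 4 and analyzed in Sect. 5. Theorem 1.3 is proved in Sect. 6, and Sect. 7 contains illustrations.

## 2 Main ideas in the paper

### 2.1 Why the known bounds do not suffice

General cutting-plane methods [21] and width-independent multiplicative updates [7] have bounds proportional to $m$, up to logarithms. Width-dependent methods [17] pay a polynomial factor in the width instead; see [15] for lower bounds.

For Lipschitz functions and absolute accuracy, the fat-shattering dimension bounds the complexity from below [20]. Its sequential version bounds the complexity from above [5]; see also [16]. Transfer theorems for small absolute oracle errors are given in [13].

Our $\sigma(\cdot)$ is only $R$-Lipschitz in the maximum norm, so this theory examines $C$ at the absolute scale $\varepsilon/R$. It gives nothing better than order $m$ once $C$ contains a cube of about that size. Definition 1.1 is a fat-shattering dimension on a logarithmic scale, which can be much smaller. We know of no earlier bound on pricing calls in terms of it.

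The obstacle is the presence of heavy tails. Suppose that we price at the mean of a distribution of candidate solutions. The mean may violate a cut merely because a fraction $1/k$ of the candidates violate it by a factor $k$. Such a cut brings only about $1/k$ units of information, and $k$ can be as large as $R$.

### 2.2 What a stability center is good for

Suppose that the mean has been confirmed at a target comparable with the current one. All later cuts are then moderate at this center. A candidate can therefore violate a cut by a factor $k$ only through coordinates of order $k$ times those of the center.

Convexity makes these coordinates cheap to describe. The average of $k$ independent candidates lies in $C$, and it displays the large coordinates of all $k$ of them. Hence those of one candidate carry only about $1/k$ of the entropy of $C$. The two factors $1/k$ cancel, and the width disappears.

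This step (Lemma 5.2) is a real-valued counterpart of the growth of entropy under unions. That phenomenon is due to Gilmer [8], and was used for sparsification by Brakensiek and Guruswami [3].

### 2.3 Obtaining a deterministic method

Measuring progress by information gained is a Bayesian argument, as in [18]. We have no prior distribution, so we build one. If an oracle could resist for too long, Brouwer's theorem would give a random run in which each trial point is almost the conditional mean of a point surviving to the end. A similar use of fixed points occurs in deterministic calibration [11].

Three other ingredients are borrowed. Lemma 5.1 is the covering estimate of [1], proved in the manner of [2]. Section 6.1 combines a Helly property with halving, as in [4,10]. The polytope of Sect. 6.2 is inspired by the pointer functions of [9].

## 3 Motivation: column generation with dual cuts

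### 3.1 Primal recovery

The point $0$ satisfies all constraints $ua\leqslant1$ strictly. Lagrangian duality therefore gives

$$z(\mathcal B)=\min_{\lambda\geqslant0}\Big\{\sum_{a\in\mathcal B}\lambda_a+\max_{u\in C}u\Big(d-\sum_{a\in\mathcal B}\lambda_aa\Big)\Big\}. \tag{3.1}$$

For $C=[0,1]^m$, this is the covering problem in which uncovered demand can be bought at unit cost. A smaller $C$ expresses dual cuts [22], or equivalently substitutions allowed among the rows. Given an $\varepsilon$-solution, a minimizer in (3.1) is a primal solution of cost at most $(1+\varepsilon)z^*$.

### 3.2 Combinatorial sets of prices

We write $\operatorname{Ent}$, $\mathrm I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. We use the chain rule and two standard inequalities:

- if two distributions differ by $p$ on some event, their relative entropy is at least $2p^2$ (Pinsker);
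- $\sum_l\mathrm I(x^l;Z)\leqslant\operatorname{Ent}(Z)$ when the $x^l$ are independent.

The *non-redundancy* $\nu$ of a set $X\subset\{0,1\}^m$ is the order of the largest identity submatrix, up to permutations, of the matrix whose rows are the elements of $X$; see [3].

**Proposition 3.1** *If $C$ lies in the convex cone generated by $X$, then*
$$D(\theta,\tau)\leqslant c\,\nu\,\theta^{-2}\log(m+1)\log(2/\tau).$$

*Proof* Take a box as in Definition 1.1. Losing a factor $c\log(2/\tau)$ in $|I|$, we may assume that all $t_i$ lie in one interval $[t,2t]$.

Let $s$ be uniform in $\{0,1\}^I$. Choose $u=\sum_{x\in X}\lambda_xx$ with $\lambda\geqslant0$ and $u_i=t_i(1+\theta s_i)$ on $I$. Select each $x$ independently with probability $1-e^{-\lambda_x/t}$, and let $W$ be the union of the selected supports.

For $i\in I$ we have $\mathbb P(i\notin W\mid s)=e^{-u_i/t}$. This number depends only on $s_i$, and its two values differ by at least $e^{-2}\theta/2$. By Pinsker's inequality, $\mathrm I(s_i;W)\geqslant\theta^2/c$. Hence $|I|\leqslant c\,\theta^{-2}\operatorname{Ent}(W)$.

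Suppose the unions of supports shatter a set $J$. Each singleton of $J$ is then the trace of a single support, so $|J|\leqslant\nu$. By Sauer's lemma [19], a family shattering no set of size $\nu+1$ has at most $(m+1)^\nu$ members. Thus $\operatorname{Ent}(W)\leqslant\nu\log(m+1)$. □

## 4 The method

Put $J:=\lceil\log_2R\rceil$ and $\gamma_j:=2^j(1+7\delta)$ for $j=0,\dots,J$.

The *test* of a compact convex set $U\subset C$ is the following game. At each call, the method chooses $u\in U$ and a target $\gamma\in\{\gamma_0,\dots,\gamma_J\}$. Its opponent either confirms $(u,\gamma)$, or returns an admissible column $a$ such that

$$ua>\gamma,\qquad u'a\leqslant\gamma'\ \text{ for every pair }(u',\gamma')\text{ confirmed earlier}. \tag{4.1}$$

The method has *won* once a pair $(u,\gamma_0)$ is confirmed, or no $u\in U$ satisfies $ua\leqslant1$ for all returned columns. Every target oracle is a legitimate opponent.

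**Proposition 4.1** *There is a positive integer $T\leqslant c(D+1)\Lambda^6/\varepsilon$ such that, for every compact convex $U\subset C$, the method has a strategy winning within $T$ calls.*

The proof occupies Sects. 5.1–5.4. The strategy can be defined by backward induction: choose a call minimizing the worst-case number of calls still needed.

**Algorithm 4.2**

*Step 0 (Initiation).* Let $\bar u$ maximize $ud$ over $C$. Set $z_+=\bar ud$, $z_-=z_+/R$, $\hat u=\bar u/R$ and $\mathcal B=\emptyset$.

*Step 1 (Stopping criterion).* If $z_+\leqslant(1+\delta)z_-$, stop.

*Step 2 (Test).* Set $z=\sqrt{z_-z_+}$. Test $U=\{u\in C:ud\geqslant z\}$ with a winning strategy, appending all returned columns to $\mathcal B$.

*Step 3 (Updating).* If a pair $(u,\gamma_0)$ was confirmed, set $\hat u=u/\gamma_0$ and $z_-=z$. Otherwise set $z_+=z$. Go to Step 1. □

The division by $\gamma_0$ is the interpolation toward the Slater point used in [14].

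## 5 Complexity

### 5.1 Rounding the prices

Vector inequalities are coordinatewise, and $\mathbf 1$ is the row of ones.

**Lemma 5.1** *There are a number $H$ with $1\leqslant H\leqslant c(D+1)\Lambda^2$, and a map $Q:C\to\mathbb R^m_+$ taking at most $e^H$ values, such that*

$$x\leqslant Q(x)\leqslant(1+3\delta)(x+\rho\mathbf 1). \tag{5.1}$$

*In particular, for every admissible $a$,*

$$xa\leqslant1\quad\Longrightarrow\quad Q(x)a\leqslant1+5\delta. \tag{5.2}$$

*Proof* Let $t_l=\rho(1+\delta)^l$, and let $B$ be the least integer with $t_B\geqslant1$. Consider pairs $(I,l)$ with $l\in\{0,\dots,B\}^I$. Say that $S\subset C$ *shatters* $(I,l)$ if each choice of one of the inequalities $x_i\leqslant t_{l_i}$, $x_i\geqslant t_{l_i+1}$ for every $i\in I$ is satisfied by some $x\in S$.

In that case the projection of $C$ contains the box $\prod_I[t_{l_i},t_{l_i+1}]$. Indeed, the projection meets every closed orthant with apex in this box, so no hyperplane can strictly separate it from such an apex. Hence $|I|\leqslant D$.

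Let $w_i(S)$ count the shattered pairs with $I\subset\{i+1,\dots,m\}$, including the empty pair when $S\neq\emptyset$. With $M=1+m(B+1)$ we have $w_0(C)\leqslant M^D$. For fixed $i$, put

$$S_l^-=\{x\in S:x_i\leqslant t_l\},\qquad S_l^+=\{x\in S:x_i\geqslant t_{l+1}\}.$$

A pair shattered by either set is shattered by $S$. If it is shattered by both, then $S$ also shatters its extension by $(i,l)$. Therefore

$$w_i(S_l^-)+w_i(S_l^+)\leqslant w_{i-1}(S). \tag{5.3}$$

To define $Q(x)$, start from $S=C$ and process $i=1,\dots,m$. Let $p$ be the least $l\leqslant B$ with $w_i(S_l^-)>w_{i-1}(S)/2$, and let $p=B+1$ if there is none. There are three cases.

- If $p\geqslant1$ and $x_i\leqslant t_{p-1}$, replace $S$ by $S^-_{p-1}$.
- If $p\leqslant B$ and $x_i\geqslant t_{p+1}$, replace $S$ by $S^+_p$.
- Otherwise keep $S$ and set $Q(x)_i=t_{p+1}$.

In the first two cases, record $i$ and the least $l$ with $x_i\leqslant t_l$, and set $Q(x)_i=t_l$.

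The set $S$ always contains $x$. The count of shattered pairs never increases, and by (5.3) and the choice of $p$ it is at least halved at each record. There are thus at most $D\log_2M$ records. They determine the whole computation, so $Q$ takes at most $M^{D\log_2M}$ values, where $\log M\leqslant c\Lambda$.

In all cases $x_i\leqslant Q(x)_i\leqslant(1+\delta)^2\max\{x_i,\rho\}$, which gives (5.1). Finally, (5.2) follows from $\rho|a|_1\leqslant\delta$. □

### 5.2 Large coordinates carry little information

**Lemma 5.2** *Let $x$ be a random point of $C$ with finitely many values, and set $q=\mathbb Ex+\rho\mathbf 1$. For each integer $k\in[1,R]$ there is a function $Y^k$ of $x$ such that*

$$x\leqslant Y^k\leqslant32x+128kq,\qquad \operatorname{Ent}(Y^k)\leqslant\frac{cH\Lambda}{k}. \tag{5.4}$$

*Proof* Put $\kappa_i=8kq_i$. Let $\tilde x_i$ be the smallest of the numbers $\kappa_i,2\kappa_i,4\kappa_i,\dots$ that is at least $x_i$. It has at most $c\Lambda$ possible values, and

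$$\tilde x_i>\kappa_i\quad\Longrightarrow\quad x_i>\tilde x_i/2. \tag{5.5}$$

We define a message $M=(M_1,\dots,M_m)$ recursively. Let $\mu_i$ be a median of $\tilde x_i$ conditional on $M_{<i}$, chosen among its possible values.

- If $\tilde x_i\in[\mu_i/4,4\mu_i]$, let $M_i$ be blank and set $Y_i^k=4\mu_i$.
- Otherwise call $i$ a *surprise*, and set $M_i=Y_i^k=\tilde x_i$.

Then $Y^k$ is a function of $M$. Also $x_i\leqslant Y_i^k\leqslant16\tilde x_i\leqslant32x_i+16\kappa_i$, which is the first part of (5.4).

To count the surprises, let $x^1=x,x^2,\dots,x^k$ be independent copies of $x$. Their average lies in $C$, so we may define $Z=kQ\big(\frac1k\sum_lx^l\big)$. By independence and symmetry,

$$\mathrm I(M;Z)\leqslant\mathrm I(x^1;Z)\leqslant\operatorname{Ent}(Z)/k\leqslant H/k. \tag{5.6}$$

By (5.1), $x_i\leqslant Z_i\leqslant2(x_i+W_i)$, where $W_i=k\rho+\sum_{l\geqslant2}x_i^l$. This variable is independent of $x$ and has mean at most $kq_i$. Hence $W_i\leqslant\kappa_i$ with probability at least $7/8$, and then $Z_i\leqslant4\tilde x_i$.

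Condition on $M_{<i}$, and compare the distribution of $Z$ before and after a surprise $M_i$ is revealed.

*Case $\tilde x_i\geqslant8\mu_i$.* Beforehand, the event $\{Z_i\leqslant4\mu_i\}$ has probability at least $\frac12\cdot\frac78$. Afterwards it is impossible, by (5.5).

*Case $\tilde x_i\leqslant\mu_i/8$.* Here $\mu_i>\kappa_i$. By (5.5), the event $\{Z_i\leqslant\mu_i/2\}$ excludes $\tilde x_i\geqslant\mu_i$, so beforehand its probability is at most $1/2$. Afterwards its probability is at least $7/8$.

In both cases a probability changes by at least $3/8$, so the relative entropy is at least $1/4$. Let $p_i$ be the probability of a surprise at $i$. The chain rule and (5.6) give $\sum_ip_i\leqslant4H/k$.

Since $p\log(1/p)\leqslant p\log(mR)+1/(mR)$, we obtain

$$\operatorname{Ent}(M)\leqslant\sum_i\Big(p_i\log\frac e{p_i}+p_i\log(c\Lambda)\Big)\leqslant c\Lambda\sum_ip_i+\frac1R .$$

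As $k\leqslant R$ and $H\geqslant1$, this proves (5.4). □

### 5.3 A random run

Fix a horizon $T$ which is a multiple of $J+1$, and suppose that the method cannot force a win within $T$ calls. By backward induction, the opponent then has a deterministic strategy preventing a win for $T$ calls. Fix such a strategy.

Let the targets follow the cycle $\gamma_J,\gamma_{J-1},\dots,\gamma_0$ repeatedly. Choose finitely many points $v^1,\dots,v^N\in U$ and continuous functions $\varphi_l\geqslant0$ on $U$, summing to $1$, such that

$$\varphi_l(u)>0\quad\Longrightarrow\quad|u-v^l|_\infty\leqslant\rho .$$

The runs with trial points among the $v^l$ form a finite tree of depth $T$. Write $\omega l$ for the child of the node $\omega$ obtained by calling at $v^l$.

At a leaf $\omega$ the method has not won. We can therefore choose $g(\omega)\in U$ satisfying $g(\omega)a\leqslant1$ for all columns of that run. At an inner node, working backwards, let $g(\omega)$ be a fixed point of the continuous map

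$$U\ni u\mapsto\sum_l\varphi_l(u)\,g(\omega l)\in U .$$

It exists by Brouwer's theorem. Give the child $\omega l$ the transition probability $\varphi_l(g(\omega))$.

This defines a random run. Let $x$ be the value of $g$ at its leaf, so that $g(\omega)=\mathbb E[x\mid\omega]$. With probability one:

- $xa\leqslant1$ for every column $a$ returned during the run;
- no call with target $\gamma_0$ is confirmed;
- the trial point $v$ used at a node $\omega$ satisfies

$$|va-g(\omega)a|\leqslant\delta\quad\text{for every admissible }a. \tag{5.7}$$

### 5.4 Counting the calls

We divide the run into stages $J,J-1,\dots,0$; the run may end before all of them have begun. During stage $j$, a call is *relevant* if its target is $\gamma_j$. The stage ends when a relevant call is confirmed at a node where the conditional probability of confirmation was at least $1/2$.

A *starting event* of stage $j<J$ is an event of the form

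$$E=\{\text{the run reaches }\omega\text{ and the next answer is a confirmation}\},$$

where this confirmation ends stage $j+1$. For stage $J$, the starting event is the whole space. The starting events of a given stage are disjoint.

**Lemma 5.3** *Conditional on a starting event $E$ of stage $j$, the expected number of relevant calls of that stage answered by a cut is at most $cH\Lambda^2/\delta$.*

*Proof* Write $\gamma=\gamma_j$ and $q=\mathbb E[x\mid E]+\rho\mathbf 1$. We first show that, on $E$, every subsequent column satisfies

$$qa\leqslant5\gamma. \tag{5.8}$$

For $j=J$ this holds because $qa\leqslant R+\delta$. For $j<J$, we have $\mathbb E[x\mid E]\leqslant2g(\omega)$, since $x\geqslant0$ and $\mathbb P(E\mid\omega)\geqslant1/2$. The confirmed target is $2\gamma$, so (4.1) and (5.7) give $g(\omega)a\leqslant2\gamma+\delta$. Hence $qa\leqslant4\gamma+3\delta\leqslant5\gamma$.

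Let $K$ be the set of powers of $2$ in $[1,R]$, including $1$. Apply Lemma 5.2 to the distribution of $x$ given $E$, obtaining $Y^k$ for $k\in K$. Put also $Y^0=Q(x)$.

For a transition $\omega'\to\omega''$ after the start of the stage, set

$$\Delta_k=\mathrm{KL}\big(\operatorname{law}(Y^k\mid\omega'')\,\big\|\,\operatorname{law}(Y^k\mid\omega')\big)\geqslant0 .$$

By the chain rule, the sum of $\Delta_k$ over these transitions has conditional expectation at most $\operatorname{Ent}(Y^k\mid E)$. Thus (5.4) gives

$$\mathbb E\Big[\sum_{\text{transitions}}\Big(\Delta_0+\sum_{k\in K}k\Delta_k\Big)\,\Big|\,E\Big]\leqslant H+|K|\,cH\Lambda\leqslant cH\Lambda^2. \tag{5.9}$$

Now take a transition in which a relevant call returns a column $a$. Regard $a$ as fixed, and let $\pi$ be the distribution of $x$ given $\omega'$. Given $\omega''$, we have $xa\leqslant1$. By (5.2), (5.4) and (5.8), this implies

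$$Y^0a\leqslant1+5\delta,\qquad Y^ka\leqslant32+640k\gamma\leqslant672k\gamma .$$

If an event of probability $p$ becomes impossible, the relative entropy is at least $-\log(1-p)\geqslant p$. Since $Y^k\geqslant x$, it follows that

$$\Delta_0\geqslant\pi(xa>1+5\delta),\qquad\Delta_k\geqslant\pi(xa>672k\gamma).$$

On the other hand, $0\leqslant xa\leqslant R$, and the mean of $xa$ under $\pi$ exceeds $\gamma-\delta$ by (5.7). Splitting the integral at $1+5\delta$ and at the points $672k\gamma$, we get

$$\gamma-\delta\leqslant\int_0^R\pi(xa>s)\,ds\leqslant1+5\delta+672\gamma\Big(\Delta_0+\sum_{k\in K}k\Delta_k\Big).$$

Because $\gamma\geqslant1+7\delta$, the last bracket is at least $\delta/1000$. Comparison with (5.9) finishes the proof. □

*Proof of Proposition 4.1* At a relevant call, with conditional probability at least $1/2$, either a cut is returned or the stage ends. By Lemma 5.3, the expected number of relevant calls in each stage is at most $2(cH\Lambda^2/\delta+1)$.

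Every cycle of targets contains a relevant call. Indeed, if the cycle begins in stage $j$, that stage cannot end before the call with target $\gamma_j$. Hence

$$\frac T{J+1}\leqslant2(J+1)\Big(\frac{cH\Lambda^2}{\delta}+1\Big).$$

This fails for some multiple $T$ of $J+1$ with $T\leqslant cH\Lambda^4/\delta$, after enlarging $c$. For that $T$ the method can force a win. Lemma 5.1 gives the stated bound. □

### 5.5 Synthesis

*Proof of Theorem 1.2* (1) Algorithm 4.2 maintains three properties:

$$\hat u\text{ is feasible},\qquad\gamma_0\,\hat ud\geqslant z_-,\qquad z(\mathcal B)\leqslant z_+ .$$

They hold initially because $\sigma\leqslant R$ on $C$. Each test halves $\log(z_+/z_-)$, so there are at most $c\Lambda$ tests, of at most $T$ calls each. At termination,

$$z(\mathcal B)\leqslant(1+\delta)(1+7\delta)\,\hat ud\leqslant(1+\varepsilon)\,\hat ud .$$

(2) This is a standard counting argument. Let $\theta=16\varepsilon$, and take a box attaining $n:=|I|=D(\theta,1/R)$; we may assume $n\geqslant1$. Set $d_i=1/t_i$ on $I$ and $d_i=0$ elsewhere.

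For $s\in\{0,1\}^I$, let $\mathcal A$ consist of the columns $e_i/(t_i(1+\theta s_i))$, $i\in I$, where the $e_i$ are the unit vectors. These columns are admissible, and

$$z^*=\sum_{i\in I}(1+\theta s_i)\leqslant2n .$$

Suppose that $\hat u$ is a successful output for $s$. Feasibility forces $s_i=1$ whenever $\hat u_i>t_i$. Every other $i$ with $s_i=1$ contributes at least $\theta$ to $z^*-\hat ud\leqslant2\varepsilon n$, so there are at most $n/8$ of these. A given output is therefore successful for at most $\sum_{l\leqslant n/8}\binom nl\leqslant2^{3n/5}$ vectors $s$.

Let the oracle break ties by least index. Each call has at most $2n$ possible answers. Once its random choices are fixed, a method making at most $N$ calls thus has at most $(2n)^N$ outputs. Averaging over $s$ gives $(2n)^N2^{3n/5}\geqslant2^{n-1}$, which implies the claim. □

## 6 When only the last answer is reliable

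### 6.1 A quadratic bound

Let $T$ be as in Proposition 4.1, and fix a compact convex set $U\subset C$.

**Lemma 6.1** *Suppose that every $u\in U$ satisfies $ua>\gamma_0$ for some $a$ in a family of admissible columns. Then the family has a subset of at most $T$ columns whose constraints $ua\leqslant1$ have no solution in $U$.*

*Proof* By compactness, we may take the family finite. Test $U$ against a target oracle for this family. No call with target $\gamma_0$ can be confirmed, so the method wins in the other way. □

Put $\gamma^*=(1+5\delta)\gamma_0$.

**Lemma 6.2** *There is a strategy using only the target $\gamma^*$ which, within $TH+1$ calls at points of $U$, either receives a confirmation or collects columns whose constraints have no solution in $U$.*

*Proof* Say that $a$ *eliminates* $y\in Q(U)$ if $ya>1+5\delta$. Let $P$ be the set of values not yet eliminated. If $P$ is empty, we are done by (5.2).

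Otherwise, call an admissible column *weak* if it eliminates fewer than $|P|/T$ elements of $P$. We claim that some $u\in U$ satisfies $ua\leqslant\gamma^*$ for all weak $a$.

If not, apply Lemma 6.1 to the weak columns divided by $1+5\delta$. This gives at most $T$ weak columns for which the inequalities $ua\leqslant1+5\delta$ have no solution in $U$. But some $y=Q(x)\in P$, with $x\in U$, is eliminated by none of them. Then $x\leqslant y$ is a solution, a contradiction.

Call the oracle at such a $u$. A returned cut is not weak, so $|P|$ is multiplied by at most $1-1/T$. Since initially $|P|\leqslant e^H$, the bound follows. □

*Proof of Theorem 1.3(1)* Let $z_l=(1+\delta)^{-l}\max_Cud$. Apply Lemma 6.2 to $U=\{u\in C:ud\geqslant z_l\}$ for $l=1,2,\dots$, and stop at the first confirmation. Since $z^*\geqslant z_0/R$, it occurs for some $l\leqslant c\Lambda/\delta$.

If $u$ is the confirmed point, then $\hat u=u/\gamma^*$ is feasible, and

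$$z(\mathcal B)\leqslant z_{l-1}\leqslant(1+\delta)\gamma^*\,\hat ud\leqslant(1+\varepsilon)\,\hat ud .$$

The number of calls is at most $c(TH+1)\Lambda/\delta\leqslant c(D+1)^2\Lambda^9/\varepsilon^2$. □

### 6.2 The square is necessary

Let $n=2^b\geqslant4$. A *word* is a vector $w=(w_1,\dots,w_n)\in\mathbb F_2^{nb}$, whose letters $w_j$ lie in $\mathbb F_2^b$. For each position $j$ and letter $s$, we need a linear form $\ell_{js}(w)\in\mathbb F_2$ depending only on $w_1,\dots,w_{j-1}$. We require the following property.

> (P) Whenever $b$ words are linearly independent on their first $j_0$ positions, fewer than $7nb^2$ of the forms $\ell_{js}$ with $j>j_0$ vanish on all of them.

Such forms exist. Choose them independently and uniformly, and fix $j_0$ and the words. Each of at most $n^2$ forms vanishes on these words with probability $1/n$. So $B=7nb^2$ or more of them vanish with probability at most $(en/B)^B\leqslant2^{-B}$. There are at most $n2^{nb^2}<2^B$ choices of $j_0$ and the words.

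The $m=2n^2+1$ coordinates are indexed by $0$ and by the triples $(j,s,y)$ with $y\in\mathbb F_2$. For a word $w$, define $x^w_0=1$ and

$$x^w_{(j,s,y)}=\begin{cases}0&\text{if }\ell_{js}(w)=y\text{ and }w_j\neq s,\\ 1&\text{otherwise.}\end{cases}$$

Let $C$ be the convex hull of $0$ and the $x^w$, and let $d=e_0$. A cut on the coordinate $(j,s,y)$ excludes one letter at position $j$, and also reveals a parity check on the earlier positions.

*Proof of Theorem 1.3(2)* **The dimension.** By Proposition 3.1, it is enough to show that the set of the $x^w$ has non-redundancy at most $11nb^2$.

Take an identity submatrix of order at least $2$; it cannot use coordinate $0$. It consists of words $w^l$ and triples $(j_l,s_l,y_l)$. Let $f_l(w)=\ell_{j_ls_l}(w)+y_l$. The off-diagonal zeros mean that

$$f_l(w^{l'})=0\quad\text{and}\quad w^{l'}_{j_l}\neq s_l\qquad(l'\neq l). \tag{6.1}$$

The affine functions $f_l$ with $f_l(w^l)=1$ are linearly independent by (6.1). There are thus at most $nb+1$ such indices; discard them.

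For the remaining indices, all the $f_l$ vanish on all the remaining words, and $w^l_{j_l}=s_l$. By (6.1), the pairs $(j_l,s_l)$ are distinct.

If at least $n$ indices remain, take $n$ of them with the smallest positions, and let $j_0$ be the largest of these positions. The corresponding words are distinct on their first $j_0$ positions. Among their differences there are therefore $b$ which are independent on those positions. All the remaining forms vanish on these differences. By (P), fewer than $7nb^2$ remaining indices have $j_l>j_0$. At most $n$ have $j_l<j_0$, and at most $n$ have $j_l=j_0$. Altogether,

$$\nu\leqslant nb+1+2n+7nb^2\leqslant11nb^2 .$$

**The resisting oracle.** It maintains a position $j$, a fixed prefix $w_1,\dots,w_{j-1}$, a set of letters excluded at position $j$, and a coefficient $\beta$. Initially $j=1$ and $\beta=R$.

Write $i(s)=(j,s,\ell_{js}(w))$, which is determined by the prefix. Each $x^{w'}$ equals $1$ at $i(w'_j)$. Hence for each $u\in C$ there is a letter $s$ with

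$$u_{i(s)}\geqslant u_0/n. \tag{6.2}$$

Moreover, no coordinate of $u\in C$ exceeds $u_0$. A call $(u,\gamma)$ is answered by the first applicable rule:

1. If an earlier column exceeds the target, return it.
2. If $\beta u_0/n>\gamma$, take $s$ as in (6.2), exclude it, and return $\beta e_{i(s)}$. If only one letter is left, make it $w_j$ and move to the next position.
3. Otherwise confirm, and replace $\beta$ by $\beta/n$.

Since $\beta$ never increases, the letter in rule 2 was not excluded before; otherwise rule 1 would have applied. Each confirmation remains true for all later columns, whose value at $u$ is at most $(\beta/n)u_0\leqslant\gamma$. The answers are thus those of a target oracle for the set of columns returned, to which we may add the zero column. By assumption there are at most $r$ confirmations, so $\beta\geqslant4n$ throughout.

Suppose the method stops with $\hat u\in C$ after fewer than $n(n-1)$ calls. The word is not yet complete, so at least two letters are available at the current position. Take $s$ as in (6.2) for $\hat u$. Unless $s$ is already excluded, exclude it and add $\beta e_{i(s)}$ to the instance.

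Now $\sigma(\hat u)\geqslant4\hat u_0$, so feasibility forces $\hat ud\leqslant1/4$. However, any completion $w$ of the prefix that avoids the excluded letters has $\sigma(x^w)=0$. Hence $z^*=1$, and the method fails. It remains to note that $n(n-1)\geqslant m/4$. □

**Remark 6.3 (Unknown accuracy)** In [14, Proposition 3.1], the oracle returns an arbitrary column $a$, with unknown error $\eta=\sigma(u)-ua$.

The method of Sect. 6.1 works with this oracle if it stops at the first answer with $ua\leqslant\gamma^*$. Its number of calls and the inequality $z(\mathcal B)\leqslant(1+\varepsilon)\hat ud$ are unchanged. Feasibility becomes $\sigma(\hat u)\leqslant1+\eta$, where $\eta$ is the error of the last answer alone.

Conversely, take $R=4n$ in the above example, and always return $Re_{i(s)}$ with $s$ from (6.2), excluding that letter. During the first $n(n-1)$ calls at points of $C$, every reported bound $ud/\max\{1,ua\}$ is then at most $z^*/4$. □

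## 7 Illustrations

Theorem 1.2 and Proposition 3.1 together give the following.

**Corollary 7.1** *If $C$ lies in a cone generated by $0/1$ vectors of non-redundancy $\nu$, then $c\nu\Lambda^9/\varepsilon^3$ calls to a target oracle suffice for an $\varepsilon$-solution.*

**Cutting stock.** Order the items by decreasing width and impose the dual cuts $u_1\geqslant\dots\geqslant u_m$. The generators form a chain, so $\nu=1$. Here $R$ bounds the number of pieces in a pattern. At fixed accuracy, polylogarithmically many knapsack calls suffice. This agrees with what is known from grouping items [12].

**Covering all cuts.** Let the rows be the hyperedges of a hypergraph on $n$ vertices, and let each column be a package of capacities. We want a cheapest fractional purchase, of packages and of single units, whose capacity across every cut is at least that of $d$. The dual is (1.1), where $C$ is the intersection of the unit cube with the cone generated by the cuts.

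In an identity submatrix, each hyperedge crosses a cut that none of the others crosses. Inserting these hyperedges one at a time therefore reduces the number of connected components at every step. Thus $\nu\leqslant n-1$, and $cn\Lambda^9/\varepsilon^3$ calls suffice. For hyperedges of bounded size, polynomial $R$ and fixed $\varepsilon$, this is nearly linear in $n$, although $m$ may be any fixed power of $n$.

**Linear codes.** Suppose the generators are the supports of the words of a linear code of dimension $n$. The words of an identity submatrix are linearly independent, so $\nu\leqslant n$, and the same bound holds.

Three questions remain open. We do not know whether the trial points can be computed in polynomial time from a separation oracle for $C$. We do not know whether the factor $1/\varepsilon$ in Theorem 1.2 is needed. Finally, Theorem 1.3 shows that a bound nearly linear in $D$ can require of order $\log R/\log m$ confirmations, when $\log R$ is polylogarithmic in $m$. We have not shown that polylogarithmically many confirmations always suffice.

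## References

1. Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D.: Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM **44**, 615–631 (1997)
2. Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: Proc. FOCS (2021)
3. Brakensiek, J., Guruswami, V.: Redundancy is all you need. In: Proc. STOC (2025)
4. Braverman, M., Kol, G., Moran, S., Saxena, R.R.: Near optimal distributed learning of halfspaces for two parties. In: Proc. COLT (2021)
5. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
6. de Oliveira, W., Sagastizábal, C.: Level bundle methods for oracles with on-demand accuracy. Optim. Methods Softw. **29**, 1180–1209 (2014)
7. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. **37**, 630–652 (2007)
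8. Gilmer, J.: A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055 (2022)
9. Göös, M., Pitassi, T., Watson, T.: Deterministic communication vs. partition number. In: Proc. FOCS (2015)
10. Hanneke, S., Livni, R., Moran, S.: Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In: Proc. COLT (2021)
11. Kakade, S.M., Foster, D.P.: Deterministic calibration and Nash equilibrium. J. Comput. Syst. Sci. **74**, 115–130 (2008)
12. Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. In: Proc. FOCS (1982)
13. Kerger, P., Molinaro, M., Jiang, H., Basu, A.: A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In: Proc. ICML (2024)
14. Kiwiel, K.C., Lemaréchal, C.: An inexact bundle variant suited to column generation. Math. Program. **118**, 177–206 (2009)
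15. Klein, P., Young, N.E.: On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046 (2002)
16. Martínez-Rubio, D., Guzmán, C.: Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026)
17. Plotkin, S.A., Shmoys, D.B., Tardos, É.: Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. **20**, 257–301 (1995)
18. Russo, D., Van Roy, B.: An information-theoretic analysis of Thompson sampling. J. Mach. Learn. Res. **17** (2016)
19. Sauer, N.: On the density of families of sets. J. Comb. Theory Ser. A **13**, 145–147 (1972)
20. Srebro, N., Sridharan, K.: On convex optimization, fat shattering and learning. Manuscript (2012)
21. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
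22. Valério de Carvalho, J.M.: Using extra dual cuts to accelerate column generation. INFORMS J. Comput. **17**, 175–182 (2005)
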